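# A Trichotomy for the Approximation of MAX-CSP with a Prescribed Weight Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study, for every maximum constraint satisfaction problem over a finite domain, how the accuracy attainable in a given time depends on the empirical distribution of the weights. Sort the weights of all possible constraints, cut the list into $t$ equal parts, and let $\sigma$ be the vector of their shares of the total weight. A finite signed graph attached to the constraint language separates three cases. In the first, the problem is solvable exactly in polynomial time. In the other two, randomized time $2^{O(t\log t)}$ times a polynomial gives relative error $O(\|\sigma\|_\infty)$ and $O(\|\sigma\|_2)$ respectively. Under the randomized Satisfiability Hypothesis, both bounds are optimal up to a constant factor in the error and a factor $t^{o(1)}$ in the exponent. Optimality holds for all efficiently computable weight distributions with polynomial denominators and a constant fraction of zero weights. We also show that the density criterion of Fernandez de la Vega and Karpinski for MAX-CUT extends, under their side conditions, to every problem in the last two cases.

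# 1 Introduction

Dense instances of MAX-CUT, and of every maximum constraint satisfaction problem (MAX-CSP), have polynomial time approximation schemes (PTASs). This goes back to Arora, Karger and Karpinski [AKK95] and Fernandez de la Vega [FV96]. Fernandez de la Vega and Karpinski [FK97] asked what density should mean in the presence of weights. They proved that MAX-CUT has a PTAS when the empirical weight distributions form a uniformly integrable family, and that it is otherwise hard to approximate, subject to some growth conditions. They left open whether the same criterion governs the other MAX-SNP-hard problems.

Behind this lies a more precise question. Given the problem and the weight distribution, what accuracy can be reached in a given time? For bounded weights, the schemes of Mathieu and Schudy [MS08] and Yaroslavtsev [Y14] reach error $\epsilon$ in time $2^{O(1/\epsilon^2)}$ plus a polynomial. Yoshida and Zhou [YZ14] use $O(1/\epsilon^2)$ rounds of the Sherali–Adams hierarchy, and Manurangsi and Raghavendra [MR17] need fewer on satisfiable instances. Jain, Koehler and Risteski [JKR19] discuss the gap between the exponents $1/\epsilon$ and $1/\epsilon^2$, and show that the correlation bound behind the second cannot be improved. Fotakis, Lampis and Paschos [FLP16] treat the dependence on the density at fixed $\epsilon$, with lower bounds for MAX-CUT and MAX-$k$-SAT.

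In this paper we answer the precise question for every finite constraint language, of any arity and over any finite domain. Let $\sigma_1\ge\dots\ge\sigma_t$ be the shares of the total weight carried by the $t$ quantile classes of the weights. Each language has a *type*, and the error we achieve in randomized time $2^{O(t\log t)}$ times a polynomial is

$$0\ \text{ for type 0},\qquad O(\|\sigma\|_\infty)\ \text{ for type 1},\qquad O(\|\sigma\|_2)\ \text{ for type 2}.$$

We prove that a sufficiently small constant multiple of these errors cannot be reached in time $2^{t^{1-\delta}}$ times a polynomial, even when the weight distribution is prescribed exactly. Here the distributions must be efficiently computable, have polynomial denominators, and give weight zero to a constant fraction of the possible constraints. The complexity assumption is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [SH90], which survives the recent refutation of the Exponential Time Hypothesis (see [MIT26]):

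> **rSH.** For no $\delta>0$ does 3SAT with $M$ clauses have a bounded-error algorithm running in time $2^{O(M^{1-\delta})}$.

The question of [FK97] thus has a two-part answer for constraint satisfaction problems. Their density criterion is the right one for all the hard languages. The price of accuracy, however, takes two different forms. For bounded weights the optimal exponent is $(1/\epsilon)^{1\pm o(1)}$ or $(1/\epsilon)^{2\pm o(1)}$, and nothing in between occurs. The faster class contains the maximization form of MULTIWAY CUT, for which we know of no earlier bound better than the general one on this class of instances.

The boundary between polynomial and $\mathcal{NP}$-hard languages is due to Thapper and Živný [TZ16]. Their hardness condition allows arbitrary gadgets, and a gadget constraint with three free arguments loses too much density for our purpose. We therefore prove a form of their criterion which involves only restrictions to two arguments. Oriented pairs of labels appear earlier in [KZ13] and [H16], and criteria on two arguments for particular classes of functions appear in [To78] and [HKP14].

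The paper is organized as follows. Sections 2 and 3 give the definitions and some examples. Section 4 establishes the structure of types 0 and 1. Section 5 contains the approximation scheme. The lower bounds are stated in section 6 and proved in sections 6 and 7. Section 8 lists open problems, and two probabilistic lemmas are proved in the Appendix.

# 2 Definition of the Weight Profile and of the Type

A *language* $\Gamma$ is a finite set of functions $f:D^k\to[0,1]\cap\mathbb Q$, none identically zero, where $D$ is finite and $k\ge2$. A function may ignore some of its arguments. Implicit constants depend on $\Gamma$.

A *slot* on $n\ge k$ variables consists of an $f\in\Gamma$ and an ordered $k$-tuple of distinct variables. There are $N=\Theta(n^k)$ slots. An *instance* $I$ gives each slot a non-negative rational weight, with total $W>0$. The value of $x\in D^n$ is

$$val(I,x)=\sum w(f,v_1,\dots,v_k)\,f(x_{v_1},\dots,x_{v_k}),$$

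and its *error* is $(Opt(I)-val(I,x))/W$. A random assignment shows that $Opt(I)=\Theta(W)$, so this is the relative error up to a constant factor. Our algorithms and lower bounds concern the problem of finding an assignment.

The *d.f. of $I$* is the empirical distribution function $F$ of its $N$ weights. As in [FK97], a d.f. is *representable* if it has finite rational support and rational probabilities. Its *denominator* is the least common denominator of these probabilities.

**Definition 1 (Weight profile)** *Let $q$ be the non-increasing quantile function of $F$, scaled so that $\int_0^1q=1$. Put $s_F(x)=\int_0^{\min(x,1)}q$. For an integer $t\ge1$ put*

$$\sigma_i=s_F(i/t)-s_F((i-1)/t),\quad 1\le i\le t,$$

$$E_1(F,t)=\|\sigma\|_\infty=\sigma_1,\qquad E_2(F,t)=\|\sigma\|_2 .$$

Thus $s_F(x)$ is the share of the weight on the heaviest fraction $x$ of the slots. We also write $s_I$ and $E_\gamma(s,t)$. The function $s=s_F$ is concave, so $s(x)\ge x$ on $[0,1]$ and $s(ax)\le a\,s(x)$ for $a\ge1$. Moreover

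$$1/t\le E_1\le E_2\le\sqrt{E_1}.\tag{1}$$

A family $\mathcal F$ of d.f.'s is *dense* if $\sup_{F\in\mathcal F}s_F(x)\to0$ as $x\to0$. This is uniform integrability, which is condition (ii) of Theorem 1 in [FK97].

We turn to the language. A *core* is a minimal set $C\subseteq D$ such that every instance has an optimal assignment with values in $C$. We fix one core; the results hold for any choice. A *restriction* is a function on a power of $C$ obtained from some $f\in\Gamma$ by fixing some arguments to labels in $C$ and ordering the others arbitrarily. Let $U$ be the convex cone generated by the unary restrictions and all constant functions.

A *switch* is a pair of distinct labels which is exactly the set of maximizers of some $u\in U$. Orient each switch arbitrarily, as $e=(e^-,e^+)$. For a binary restriction $g$ put

$$\partial_{e,e'}g=g(e^+,e'^+)-g(e^+,e'^-)-g(e^-,e'^+)+g(e^-,e'^-).$$

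**Definition 2 (Type)** *Join two switches $e,e'$, possibly equal, by a positive link if $\partial_{e,e'}g>0$ for some binary restriction $g$, and by a negative link if $\partial_{e,e'}g<0$ for some $g$. A cycle is negative if it has an odd number of negative links. The language has*

- *type 0 if there is no negative cycle;*
- *type 2 if there is a negative loop, or if two distinct switches are joined by links of both signs;*
- *type 1 otherwise.*

Reversing a switch does not change the sign of any cycle, so the type does not depend on the orientations.

# 3 Some Languages and Distributions

**Proposition 1** *MAX-CUT has type 2. For $|D|\ge3$, the language consisting of the predicates $[x=y]$ and $[x=a]$, $a\in D$, has type 1.*

The second language is the ferromagnetic Potts model with external fields. It contains the problem of maximizing the uncut weight in MULTIWAY CUT.

PROOF In both cases $C=D$ and every pair is a switch. For MAX-CUT the only switch has a negative loop. In the second language all links come from the symmetric function $[x=y]$. Hence no two switches have links of both signs, and the loops are positive. The switches $(1,2),(2,3),(3,1)$ form a triangle of negative links. □

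**Proposition 2** *(i) For 0,1 weights of density $d\ge1/t$ we have $E_1=1/(dt)$ and $E_2=\Theta((dt)^{-1/2})$.*

*(ii) Fix a rational $r>1$. If $F$ has mean 1 and bounded $r$-th moment, then $E_1=O(t^{1/r-1})$ and $E_2=O(t^{\max(1/r,1/2)-1})$. For $t\ge4$ both bounds are attained, after scaling, by the d.f. which gives probability $1/t$ to $\lceil t^{1/r}\rceil$, probability $1/2$ to $1$, and the rest to $0$.*

PROOF In (i), $s_F(x)=\min(1,x/d)$. In (ii), Jensen's inequality gives $\|\sigma\|_{r'}=O(t^{1/r'-1})$ for $1\le r'\le r$. The example has $\sigma_1=\Theta(t^{1/r-1})$, and $\|\sigma\|_2\ge\max(\sigma_1,t^{-1/2})$ always holds. □

Theorems 2 and 3 below therefore give the following table. Under rSH, the time needed for error $\epsilon$ is $2^{T^{1\pm o(1)}}$ times a polynomial, with $T$ as shown.

| Weights | Type 1 | Type 2 |
|---|---|---|
| 0,1, density $d\le1/2$ | $1/(d\epsilon)$ | $1/(d\epsilon^2)$ |
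| mean 1, $r$-th moment at most a large constant | $(1/\epsilon)^{r/(r-1)}$ | $(1/\epsilon)^{\max(2,\,r/(r-1))}$ |

# 4 The Structure of Types 0 and 1

In this section and the next, all labels belong to $C$. We write $\mu(u)$ for the mean of a function $u$ under a distribution $\mu$.

Let $u_1,\dots,u_h$ be the unary restrictions and $\bar u$ their sum. Represent a label $a$ by the point $\hat a=(u_1(a),\dots,u_h(a))$, and put

$$Q=\operatorname{conv}\{\hat a:a\in C\}-\mathbb R_+^h .$$

For a distribution $\mu$ on $C$, let $Q(\mu)$ be the smallest face of $Q$ containing its barycentre. Let $V(\mu)$ be the set of labels on this face.

**Lemma 1** *(i) Every label $a$ is the unique maximizer of some $u_a\in U$.*

*(ii) The labels are the vertices of $Q$, and every bounded edge of $Q$ is a switch. The set $V(\mu)$ contains the support of $\mu$ and is connected by switches.*

*(iii) There is a distribution $\nu$ with support $V(\mu)$ such that $\nu(u)\ge\mu(u)$ for all $u\in U$. If $Q(\mu)$ is unbounded, then also $\nu(\bar u)>\mu(\bar u)$.*

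PROOF If (i) fails, linear programming duality gives a distribution $\nu$ on $C\setminus\{a\}$ with $\nu(u)\ge u(a)$ for all $u\in U$. The value of an instance, as a function of one variable, belongs to $U$. We can therefore remove the occurrences of $a$ from an optimal assignment one at a time. This contradicts the minimality of $C$.

By (i), the points $\hat a$ are distinct vertices of $Q$, and $Q$ has no others. Every face is exposed by a non-negative linear form, so bounded edges are switches. The graph of a pointed polyhedron is connected. This gives (ii).

The barycentre of $\mu$ lies in the relative interior of $Q(\mu)$. It is therefore the sum of a relative interior point of the convex hull of $V(\mu)$ and a relative interior point of the recession cone of $Q(\mu)$. The first point is the barycentre of some $\nu$ with support $V(\mu)$. The second lies in $-\mathbb R^h_+$, and is non-zero if $Q(\mu)$ is unbounded. This gives (iii). □

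**Theorem 1** *If $\Gamma$ has type 0, an optimal assignment can be found in polynomial time.*

The main step is the following lemma.

**Lemma 2** *Let $\Gamma$ have type 0. Let $H:C^n\to\mathbb R$ be a non-negative combination of restrictions, each applied to distinct variables. Then some maximizer of $H$ is fixed by every permutation of the variables which preserves $H$.*

PROOF *Step 1: a partial order.* Since there is no negative cycle, we can orient the switches so that all links are positive. The function

$$a\mapsto\sum_{g,e'}\big(g(a,e'^+)-g(a,e'^-)\big),$$

summed over binary restrictions and switches, lies in the linear span of $U$. It increases strictly along every switch that has a link. Perturb it within this span to an injective function $\varphi$ with the same property. Orient the switches without links so that $\varphi$ increases along them too.

Write $a\preceq b$ if a directed path of switches leads from $a$ to $b$, and order $C^n$ coordinatewise. Summing the inequalities $\partial_{e,e'}g\ge0$ along paths shows that $H$ has *increasing differences*: the gain from raising one coordinate does not decrease when other coordinates are raised.

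*Step 2: a function which breaks ties.* Let $\Theta$ be the cone of functions $z\mapsto\sum_i\theta_i(z_i)$ with all $\theta_i\in U$. For incomparable $x,y\in C^n$, let $B_{xy}$ be the cone of all functions on $C^n$ which attain their maximum at both $x$ and $y$. Put

$$G(z)=\sum_i\bar u(z_i)+\eta\exp\Big(M\sum_i\varphi(z_i)\Big).$$

We claim that $G+\Theta$ is disjoint from every $B_{xy}$, provided that $M$ is large and then $\eta>0$ is small.

Apply Lemma 1(iii) to the uniform distribution on $\{x_i,y_i\}$ for each $i$, and let $\nu$ be the product of the resulting distributions. Then $\nu(\theta)\ge(\theta(x)+\theta(y))/2$ for all $\theta\in\Theta$. It suffices to show that $\nu(G)>(G(x)+G(y))/2$.

If one of the $n$ faces involved is unbounded, the first term of $G$ gives a strict inequality, which persists for small $\eta$. Otherwise let $z_i$ be the vertex of the $i$-th face which maximizes $\varphi$. Every vertex of this face is joined to $z_i$ by an edge path along which $\varphi$ increases. Hence $z\succeq x,y$, and $z\ne x,y$ because $x$ and $y$ are incomparable. Since $\nu(z)>0$, the second term of $G$ gives a strict inequality for large $M$. The claim follows.

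*Step 3: adding $H$.* Use the Euclidean distance between functions on $C^n$. For $\tau\ge0$ put

$$\psi_{xy}(\tau)=\operatorname{dist}(G+\tau H+\Theta,\ B_{xy}),\qquad\psi=\min_{x,y}\psi_{xy},$$

the minimum being over incomparable pairs. These functions are continuous. The distances are attained because the sets are polyhedra, and $\psi(0)>0$ by Step 2. We show that $\psi(\tau)\ge\psi(0)$ for all $\tau$.

Suppose that $\psi(\tau)=\psi_{xy}(\tau)>0$. Let $g\in G+\tau H+\Theta$ and $g'\in B_{xy}$ be a closest pair. Put $r=g'-g$, and let $Z$ be the set of maximizers of $g'$. The optimality of $g$ gives

$$\langle r,\theta\rangle\le0\qquad(\theta\in\Theta).\tag{2}$$

Without leaving $B_{xy}$ we may add a constant to $g'$, lower it at any $z\ne x,y$, or raise it slightly at any $z\notin Z$. Hence $r$ has sum zero, is non-positive outside $\{x,y\}$, and vanishes outside $Z$.

If $r(y)\le0$, the function $\sum_iu_{x_i}(z_i)$, whose unique maximizer is $x$, violates (2). The same argument applies with $x$ and $y$ exchanged. Thus $r$ is positive exactly at $x$ and $y$.

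If $Z$ contained another incomparable pair $x',y'$, then $g'\in B_{x'y'}$, and $(g,g')$ would be a closest pair for that cone too. So $r$ would be positive exactly at $x'$ and $y'$, which is impossible. Every other point of $Z$ is therefore comparable with both $x$ and $y$. It lies above both or below both.

Now define $L\in\Theta$ by

$$L(z)=H(y)+\sum_i\big[H(x_{<i},z_i,y_{>i})-H(x_{<i},y_i,y_{>i})\big].$$

We have $L(x)=H(x)$ and $L(y)=H(y)$. Replacing $x_{<i}$ by $z_{<i}$ in every bracket turns $L(z)$ into $H(z)$. If $z\succeq x,y$ or $z\preceq x,y$, this replacement decreases no bracket, by increasing differences. Hence $H\ge L$ on $Z$, with equality at $x$ and $y$, and

$$\langle r,H\rangle\le\langle r,L\rangle\le0.$$

Let $\tau'\ge\tau$. It follows that every $\tilde g\in G+\tau'H+\Theta$ satisfies $\langle r,\tilde g\rangle\le\langle r,g\rangle$. Every $b\in B_{xy}$ satisfies $\langle r,b\rangle\ge\langle r,g'\rangle$. Therefore $\psi_{xy}(\tau')\ge\|r\|=\psi(\tau)$.

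Pairs which do not attain the minimum at $\tau$ stay above $\psi(\tau)$ nearby. So $\psi(\tau')\ge\psi(\tau)$ for all $\tau'$ slightly larger than $\tau$, whenever $\psi(\tau)>0$. By continuity, $\psi\ge\psi(0)$ everywhere.

*Step 4: conclusion.* For every $\tau$, the maximizers of $G+\tau H$ thus form a chain. For large $\tau$ they also maximize $H$. Since $G$ is symmetric, a permutation preserving $H$ preserves this chain and fixes its top element. □

PROOF (of Theorem 1) Consider the basic linear relaxation. It has a distribution for each variable and for each constraint, with consistent marginals. Take a rational optimal solution with denominator $m$ and value $LP$. Each variable $v$ then has a list of labels $a_v(1),\dots,a_v(m)$. Each constraint $c$ on $v_1,\dots,v_k$ has a list of $m$ tuples, the $i$-th being $(a_{v_j}(\pi_{c,j}(i)))_{j\le k}$ for suitable permutations $\pi_{c,j}\in S_m$.

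Form an instance with variables $(v,\pi)$, $\pi\in S_m$. For each $c$ and $\pi$, put a copy of $c$ on the variables $(v_j,\pi_{c,j}\pi)$. The assignment $(v,\pi)\mapsto a_v(\pi(1))$ has value $m!\,LP$. Right multiplication by $S_m$ preserves this instance. By Lemma 2 it has an optimal assignment which does not depend on $\pi$. Hence $Opt=LP$.

The argument remains valid after fixing some variables. We can thus find an optimal assignment one variable at a time. □

For type 1 we show that independent rounding can be strictly improved on all constraints whose variables interact. Let $\mathcal P$ be the set of subsets of $C$ of size one or two. For $\beta\in\mathcal P^k$, let $\bar f(\beta)$ be the average of $f$ on the box $\beta_1\times\dots\times\beta_k$. Put $\chi(f,\beta)=0$ if $f$ is *additive* on this box, that is, a sum of unary functions. Put $\chi(f,\beta)=1$ otherwise.

**Lemma 3 (Rounding Lemma)** *If $\Gamma$ has type 1, there are $c_0>0$ and a random map $T:\mathcal P\to C$ such that, for all $f\in\Gamma$ and $\beta\in\mathcal P^k$,*

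$$\mathbb E f(T\beta_1,\dots,T\beta_k)\ge\bar f(\beta)+c_0\,\chi(f,\beta).$$

PROOF Since $\chi\not\equiv0$, it suffices to find rationals $\omega_T\ge0$ with $\sum_T\omega_T(f(T\beta)-\bar f(\beta))\ge\chi(f,\beta)$ for all $f,\beta$, and to normalize them. Suppose that there are none. Farkas' lemma gives $y(f,\beta)\ge0$ such that

$$\sum y\,\chi>0,\qquad\sum y(f,\beta)f(T\beta)\le\sum y(f,\beta)\bar f(\beta)\quad\text{for every map }T.\tag{3}$$

For a family $\nu=(\nu_p)_{p\in\mathcal P}$ of distributions on $C$, put

$$\Psi(\nu)=\sum y(f,\beta)\,(\nu_{\beta_1}\otimes\dots\otimes\nu_{\beta_k})(f).$$

We claim that, at every maximizer $\nu$ of $\Psi$, each term with $y(f,\beta)>0$ has $f$ additive on $\prod_i\operatorname{supp}\nu_{\beta_i}$.

Replace each $\nu_p$ by the distribution given by Lemma 1(iii). Changing one argument of $f$ at a time shows that $\Psi$ does not decrease, and the supports only grow. So we may assume that each support is connected by switches.

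For every switch $e$ inside $\operatorname{supp}\nu_p$, we can move a little mass along $e$ in either direction. The Hessian of $\Psi$ in these directions $(p,e)$ is negative semidefinite. Its entry at $(p,e),(p',e')$ is a positive combination of numbers $\partial_{e,e'}g$. Here $g$ runs over the restrictions of the terms with $y>0$ to two distinct positions carrying $p$ and $p'$, the other positions being fixed within their supports.

There is no negative loop, so the diagonal entries are non-negative. The Hessian is therefore zero. The numbers occurring in any one entry cannot have opposite signs, so they all vanish. By connectivity, all mixed differences of each term vanish on the product of its supports. This proves the claim.

By the claim, $\Psi$ is affine on the product of the simplices spanned by the supports of a maximizer. Its maximum is thus attained by point masses, that is, by a map $T$. By (3), the family in which each $\nu_p$ is uniform on $p$ is a maximizer too. The claim now gives $\sum y\chi=0$, a contradiction. □

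# 5 An Approximation Scheme for Every Weight Distribution

**Theorem 2** *Let $\Gamma$ have type $\gamma\in\{1,2\}$. Given $t\ge k$ and an instance $I$ with d.f. $F$, a randomized algorithm finds an assignment of expected error $O(E_\gamma(F,t))$ in time $2^{O(t\log t)}|I|^{O(1)}$.*

Markov's inequality and repetition turn this into a guarantee with high probability. By (1), every language has a randomized PTAS on every dense family of d.f.'s, and the degree of the polynomial does not depend on $\epsilon$.

We first allow time $n^{O(t)}$. The conditioning step below is that of [BRS11], [RT12], [YZ14] and [MR17]. For type 1, the gain provided by Lemma 3 pays for the variance of the rounding loss, in the manner of the Bernstein condition of learning theory [BM06].

**Lemma 4** *For an instance with $n$ variables and weights in $[0,B]$, one can find in time $n^{O(t)}|I|^{O(1)}$ a random assignment $x$ with*

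$$\frac{Opt(I)-\mathbb E\,val(I,x)}{n^k}=\begin{cases}O(B/t)&\text{for type 1,}\\[2pt]O\Big(\big(\sum w^2/(tn^k)\big)^{1/2}\Big)&\text{for type 2.}\end{cases}$$

PROOF Solve the Sherali–Adams relaxation, which has consistent distributions for the labels $X_v$ on all sets of at most $t+k$ variables. Its value is at least $Opt(I)$. Choose $j$ uniformly in $\{0,\dots,t-1\}$ and independent uniform variables $v_1,\dots,v_j$. Sample their labels and condition on them. This preserves the value of the relaxation in expectation.

For a $k$-tuple of variables, let $P$ be its conditional law and $M$ the product of the marginals of $P$. Let $h_j\in[0,\log|C|]$ be the average conditional entropy of $X_{v_{j+1}}$ given $X_{v_1},\dots,X_{v_j}$. For given $j$, the chain rule shows that the expected relative entropy $KL(P\|M)$ of a uniform tuple is $\sum_{i<k}(h_j-h_{j+i})$. The sum over $j$ telescopes, so

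$$\mathbb E\sum_{\text{slots}}KL(P\|M)=O(n^k/t).\tag{4}$$

For type 2, round the variables independently according to their marginals. By Pinsker's inequality, a slot of weight $w$ loses at most $w\sqrt{KL(P\|M)}$. The Cauchy–Schwarz inequality and (4) give the result.

For type 1, draw two independent labels $a_v,b_v$ from the marginal of each variable $v$. Draw a single map $T$ as in Lemma 3, and put $x_v=T\{a_v,b_v\}$. Fix a slot with function $f$, and let $\bar\chi$ be the probability that $f$ is not additive on its random box. The expected value of $f$ is then at least $M(f)+c_0\bar\chi$.

For $a,b\in C^k$, let $b^{i\to a_i}$ be $b$ with its $i$-th entry replaced by $a_i$, and put

$$f_b(a)=f(a)-f(b)-\sum_i\big(f(b^{i\to a_i})-f(b)\big).$$

The function $f-f_b$ is additive, so $P(f)-M(f)=P(f_b)-M(f_b)$. We have $|f_b|\le k+1$, and $f_b(a)=0$ if $f$ is additive on the box spanned by $a$ and $b$. Hence $\mathbb E_{b\sim M}M(f_b^2)\le(k+1)^2\bar\chi$.

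For $0<\lambda\le1/(k+1)$, the variational formula for relative entropy and the bound $e^z\le1+z+z^2$ on $[-1,1]$ give

$$\lambda P(f_b)\le KL(P\|M)+\log M(e^{\lambda f_b})\le KL(P\|M)+\lambda M(f_b)+\lambda^2M(f_b^2).$$

Take a constant $\lambda$ which also satisfies $\lambda(k+1)^2\le c_0$, and average over $b$. We obtain

$$P(f)\le M(f)+c_0\bar\chi+KL(P\|M)/\lambda .$$

The slot thus loses at most $B\cdot KL(P\|M)/\lambda$, and (4) completes the proof. □

The next lemma reduces the number of variables to $t^3$. Results of this kind appear in [AFKK03] and [MS08]. Symmetrization and contraction are used for this purpose by Bender and Krauthgamer [BK26], who obtain the optimal sample size for MAX-CUT.

**Lemma 5 (Sampling Lemma)** *Let $I$ have weights in $[0,B]$, and draw $m=t^3$ independent uniform variables $v_1,\dots,v_m$. Let $\hat I$ be the instance on $\{1,\dots,m\}$ in which the slot $(f,i_1,\dots,i_k)$ has weight $w(f,v_{i_1},\dots,v_{i_k})$, taken to be 0 if a variable is repeated. Any assignment $z$ of $\hat I$ can be turned in polynomial time into an assignment $x(z)$ of $I$, in such a way that*

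$$\mathbb E\max_z\Big[\frac{val(\hat I,z)}{m^k}-\frac{val(I,x(z))}{n^k}\Big]\le O(B/t).$$

PROOF See the Appendix.

PROOF (of Theorem 2) Scale the weights to mean 1. Put $B=t\sigma_1$, which is the average of $q$ on $[0,1/t]$, and replace all weights exceeding $B$ by 0. They occupy at most a fraction $1/t$ of the slots, so this adds at most $\sigma_1$ to the error.

For $i\ge2$ we have $q\le t\sigma_{i-1}$ on the $i$-th interval of length $1/t$. The remaining weights therefore satisfy

$$\frac1N\sum w^2\le\frac1t\Big(B^2+\sum_{i\ge2}t^2\sigma_{i-1}^2\Big)\le2t\|\sigma\|_2^2.$$

Form $\hat I$ from the truncated instance. Its normalized sum of squared weights is at most $\sum w^2/n^k$ in expectation. Restricting a fixed optimal assignment to the sample shows that its expected normalized optimum is at least $(1-k^2/m)Opt/n^k$.

Apply Lemma 4 to $\hat I$ and then Lemma 5. Since $B/t=\sigma_1\ge1/t$, the expected error is $O(\sigma_1)$ for type 1 and $O(\sigma_1+\|\sigma\|_2)$ for type 2. The running time is $(t^3)^{O(t)}|I|^{O(1)}$. □

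# 6 Hardness for a Prescribed Weight Distribution

**Theorem 3** (Optimality of Theorem 2) *Assume rSH. Let $\Gamma$ have type $\gamma\in\{1,2\}$, and let $p>0$. There is a constant $c>0$ with the following property. Let $(F_t)$ be any sequence of representable d.f.'s, computable in time $t^{O(1)}$, with denominators $t^{O(1)}$ and with $p\le F_t(0)<1$. Let $\delta>0$. Then no algorithm, given $t$ and an instance $I$ with d.f. exactly $F_t$, finds with probability $2/3$ an assignment of error at most $cE_\gamma(F_t,t)$ in time $2^{t^{1-\delta}}|I|^{O(1)}$.*

Some condition such as $F_t(0)\ge p$ is needed, since there is only one instance of each size when all weights are equal. The next theorem does not require zero weights.

**Theorem 4** (Hardness on non-dense families) *Let $\Gamma$ have type 1 or 2. Let $(F_i)$ be representable d.f.'s with denominators $\Delta_i$. Assume that there are $\eta>0$, $h>1$ and $\tau_i\to\infty$ such that*

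$$s_{F_i}(1/\tau_i)\ge\eta,\qquad\Delta_i\le\tau_i^h,\qquad\tau_{i+1}\le\tau_i^h,\tag{5}$$

*and that $F_i$ can be written with $\tau_i^{O(1)}$ bits. Then, unless $\mathcal{NP}\subseteq\mathcal P/poly$, there is an $\epsilon>0$ such that no randomized polynomial time algorithm achieves error $\epsilon$ on the instances with these d.f.'s.*

Conditions (12)–(14) of [FK97], under which that paper proves hardness for MAX-CUT, imply (5) for all large $i$. Indeed, if $F$ has mean 1 and $\tau(1-F(\tau))\ge\eta$, then the weights above $\tau$ occupy at most a fraction $1/\tau$ of the slots and carry a share at least $\eta$.

We reduce from the following consequence of Dinur's PCP theorem of nearly linear size [D07]. It is obtained by the usual linear reduction to NAE-3SAT, the degree reduction of [PY91], constant-size gadgets for equality and negation, and padding by disjoint copies.

**Fact.** *There are constants $\delta_0>0$, $d_0$ and $c_*$ with the following property. Given a 3CNF formula with $M$ clauses and any $m\ge M(\log M)^{c_*}$, $M$ large, one can construct in time $m^{O(1)}$ a 3-uniform hypergraph $\mathcal H$ with $m$ triples and degrees between 1 and $d_0$. If the formula is satisfiable, $\mathcal H$ is 2-colourable. Otherwise every 2-colouring leaves at least $\delta_0m$ triples monochromatic.*

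We call a colouring *good* if it leaves fewer than $\delta_0m$ triples monochromatic. A good colouring certifies satisfiability.

## 6.1 Simulation of Spin Systems

An algorithm may return labels outside the core, and we first remove them.

**Lemma 6** *Any assignment $x\in D^n$ can be turned, in time polynomial in $|I|$ and $1/\zeta$, into a $C$-valued assignment whose error is larger by at most $\zeta$.*

PROOF Let $\nu=(\nu_a)_{a\in D}$ be distributions on $C$. Let $\Phi(\nu)$ be the expected value when each variable $v$ independently draws its label from $\nu_{x_v}$. This is an $O(W)$-Lipschitz function of a bounded number of parameters. By grid search and the method of conditional expectations, it suffices to show that $\max\Phi\ge val(I,x)$.

Form an instance on $D\times\{1,\dots,\ell\}$ as follows. Spread the weight of each slot $(f,v_1,\dots,v_k)$ evenly over the slots $(f,(x_{v_1},i_1),\dots,(x_{v_k},i_k))$ with $i_1,\dots,i_k$ distinct. The assignment $(a,i)\mapsto a$ has value $val(I,x)$, so some $C$-valued assignment has at least this value. Its label frequencies $\nu_a$ on the sets $\{a\}\times\{1,\dots,\ell\}$ satisfy $\Phi(\nu)\ge val(I,x)-O(W/\ell)$. Let $\ell\to\infty$. □

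Fix $t$ and a profile $s$. A *spin system* is a form $J(z)=\sum_{\alpha<\beta}J_{\alpha\beta}z_\alpha z_\beta$ in $O(t)$ variables $z_\alpha=\pm1$, together with a switch $e_\alpha$ for each spin. We require two properties.

- If $J_{\alpha\beta}\ne0$, then $e_\alpha$ and $e_\beta$ are joined by a link with the sign of $J_{\alpha\beta}$.
- For every $\ell\ge1$, any $\ell$ couplings at one spin have absolute values summing to $O(s(\ell/t))$. We call this the *row condition*.

**Lemma 7** *From a spin system one can construct in polynomial time an instance $I_0$ on $\Theta(t)$ variables with $s_{I_0}=O(s)$. An assignment of error $\epsilon$ for $I_0$ yields, in time polynomial in $|I_0|$ and $1/\zeta$, a vector $z$ with $J(z)\ge\max J-O((\epsilon+\zeta)t)$.*

PROOF For each $a\in C$, the minimality of $C$ gives an instance whose optimal $C$-valued assignments all use $a$. Let $I_*$ be the disjoint union of $k$ copies of each of these instances. Call its variables *anchors*. Every optimal $C$-valued assignment $\rho$ of $I_*$ uses each label at least $k$ times. So, when the anchors are set to $\rho$, any restriction can be realized by one constraint whose fixed arguments are distinct anchors.

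For each of the boundedly many $\rho$, we make a separate copy of the spins, with constraints designed for $\rho$. The labels $e_\alpha^\pm$ stand for $z_\alpha=\pm1$. The constraints are as follows.

1. For each non-zero coupling, choose a binary restriction $g$ such that $\partial_{e_\alpha,e_\beta}g$ has the sign of $J_{\alpha\beta}$. Give it weight $4J_{\alpha\beta}/\partial_{e_\alpha,e_\beta}g$. On $e_\alpha\times e_\beta$ it contributes $J_{\alpha\beta}z_\alpha z_\beta$, linear terms and a constant.
2. Cancel the linear terms at $\alpha$ with a non-negative multiple of $u_{e_\alpha^+}$ or $u_{e_\alpha^-}$. By the row condition, the total weight at $\alpha$ so far is $O(1)$.
3. At each $\alpha$, add a large constant multiple of a function in $U$ whose set of maximizers is $e_\alpha$. When the anchors are set to $\rho$, moving $\alpha$ into $e_\alpha$ from any other label of $C$ then increases the value.

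All these constraints have total weight $O(t)$. Multiply the weights of $I_*$ by a large constant times $t$. Then replacing a non-optimal $C$-valued setting of the anchors by an optimal one always increases the value. Finally replace each anchor by $t$ clones, and spread each constraint evenly over all choices of clones. This is $I_0$. Its total weight is $\Theta(t)$.

Given an assignment of $I_0$, apply Lemma 6. The value is now the average of the values obtained by keeping one clone of each anchor, and we keep the best choice. If the anchors are not optimal for $I_*$, we make them so; call their setting $\rho$. We then move all spins in the copy for $\rho$ into their switches. None of these steps decreases the value. This copy now contributes $J(z)$ plus a constant, and $z$ affects no other constraint. Hence $\max J-J(z)=O((\epsilon+\zeta)t)$.

It remains to bound the weight of $O(xt^k)$ slots. A slot with at most one spin has weight $O(t^{1-k})$, so such slots contribute $O(xt)\le O(t\,s(x))$. Each coupling is spread evenly over $t^{k-2}$ slots. The other chosen slots thus amount to $\ell_\alpha$ couplings at each spin $\alpha$, counted fractionally, with $\sum\ell_\alpha=O(xt^2)$. By the row condition and the concavity of $s$, they contribute $O(\sum_\alpha s(\ell_\alpha/t))=O(t\,s(x))$. □

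## 6.2 Two Hard Spin Systems

**Lemma 8** *Let $\Gamma$ have type $\gamma\in\{1,2\}$. There are constants $A,c_1>0$ with the following property. Let $s$ be the profile of a representable d.f., and let $m$ be the largest power of two not exceeding $t$. From a hypergraph $\mathcal H$ with $m$ triples as in the Fact, one can construct in randomized polynomial time an instance $I_0$ on $\Theta(t)$ variables with $s_{I_0}\le As$. If $\mathcal H$ is 2-colourable then, with probability at least $0.9$, every assignment of error at most $c_1E_\gamma(s,t)$ yields a good colouring in polynomial time.*

PROOF We use Lemma 7 with $\zeta$ a small multiple of $1/t$. It suffices to construct a spin system in which every $z$ within a small constant times $tE_\gamma$ of the maximum yields a good colouring.

*The sparse system.* Fix a negative cycle, of length $\ell$, through a switch $e$. Give each vertex of $\mathcal H$ a spin with switch $e$. For each triple and each of its three pairs, join the two spins by a new path which follows the cycle, with couplings $\pm\sigma_1$ according to the signs of the links. The row condition holds because the degrees are bounded.

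The best value of a path is $\ell\sigma_1$ if its ends differ and $(\ell-2)\sigma_1$ if they agree. The best value for a given colouring is therefore a constant minus $4\sigma_1$ times the number of monochromatic triples. The gap is $4\delta_0m\sigma_1=\Omega(t\sigma_1)$.

This settles type 1. It also settles type 2 when $\sigma_1\ge\delta_1\|\sigma\|_2$, where $\delta_1$ is a small constant chosen below. From now on $\Gamma$ has type 2 and $\sigma_1<\delta_1\|\sigma\|_2$.

*The dense system.* We use a random embedding of $\ell_2$ into $\ell_1$, a device familiar from hardness results for matrix norms [BGGLT19]. Its entries have to follow the profile $s$.

Number the triples from 1 to $m$. Put $K(j,c)=\sigma_{2^\ell}$, where $2^\ell$ is the length of the shortest dyadic interval containing both $j$ and $c$. Since $\sigma$ is non-increasing, $K$ is a non-negative combination of all-ones matrices on dyadic intervals. It is thus positive semidefinite. The $i$-th largest entry of any row is at most $\sigma_i$. All rows have the same Euclidean norm $\kappa$, and since $t<2m$,

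$$\kappa^2=\sigma_1^2+\sum_{\ell=1}^{\log_2m}2^{\ell-1}\sigma_{2^\ell}^2\ge\tfrac12\|\sigma\|_2^2 .$$

Take a spin $x_v$ for each vertex, and spins $y_{jr}$ for $j\le m$ and $r\le R$, where $R$ is a large constant. With independent uniform signs $\xi$, put

$$Z_{jr}(x)=\sum_cK(j,c)\sum_{\substack{u,v\in c\\u<v}}\xi_{jrcuv}\frac{x_u-x_v}2,\qquad J(x,y)=\sum_{j,r}y_{jr}Z_{jr}(x).$$

Then $\max_yJ(x,y)=\sum|Z_{jr}(x)|$.

Let $p_j(x)$ be the sum of $K(j,c)^2/\kappa^2$ over the monochromatic triples $c$. The average of the $p_j$ is the fraction of monochromatic triples. The variable $Z_{jr}(x)$ has variance $2\kappa^2(1-p_j)$, and its coefficients are at most $\sigma_1$ in absolute value. By the mean central limit theorem [G10], a sum $\sum a_i\xi_i$ is within Wasserstein distance $\max|a_i|$ of the centred normal law with the same variance. Hence

$$\mathbb E|Z_{jr}(x)|=\frac{2\kappa}{\sqrt\pi}\sqrt{1-p_j(x)}\pm\sigma_1.\tag{6}$$

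Let $\varepsilon_{jr}$ be further independent signs. Symmetrization and contraction [LT91] give

$$\begin{aligned}\mathbb E\max_x\Big|\sum_{j,r}\big(|Z_{jr}(x)|-\mathbb E|Z_{jr}(x)|\big)\Big|&\le4\,\mathbb E\max_x\Big|\sum_{j,r}\varepsilon_{jr}Z_{jr}(x)\Big|\\&\le4\sum_{c,u,v}\mathbb E\Big|\sum_{j,r}\varepsilon_{jr}\xi_{jrcuv}K(j,c)\Big|\le12m\kappa\sqrt R.\end{aligned}$$

Put $Y=2\kappa mR/\sqrt\pi$. Choose $R$ large and $\delta_1$ small. By (6) and Markov's inequality, with probability at least $0.9$ we have, for all $x$,

$$\max_yJ(x,y)=Y\Big(\frac1m\sum_j\sqrt{1-p_j(x)}\pm\frac{\delta_0}8\Big).$$

A proper colouring then has value at least $(1-\delta_0/8)Y$. A colouring which is not good has value at most $(1-\delta_0/2+\delta_0/8)Y$. The gap is $\delta_0Y/4=\Omega(t\|\sigma\|_2)$.

*The row condition.* Write $z=(x,y)$ and $J=z^\top Sz$, with $S$ symmetric and zero on the diagonal. Attach to each spin $\alpha$ a set $A_\alpha$ of indices: the triples containing $v$ for $x_v$, and $\{j\}$ for $y_{jr}$. Put

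$$P_{\alpha\beta}=\sum_{i\in A_\alpha,\ i'\in A_\beta}K(i,i').$$

The matrix $P$ is positive semidefinite, and $|S_{\alpha\beta}|\le P_{\alpha\beta}$. Each $A_\alpha$ has at most $d_0$ elements, and each index lies in $R+3$ of these sets. So any $\ell$ entries in a row of $P$ sum to at most $d_0(R+3)s(d_0\ell/t)=O(s(\ell/t))$.

*The signs.* If two switches are joined by links of both signs, give one to the spins $x_v$ and the other to the spins $y_{jr}$. The construction is then complete.

Otherwise some switch has a negative loop, and we use negative couplings only. Replace each spin by two spins $z_\alpha^+,z_\alpha^-$ with this switch. Put $a=(z^+-z^-)/2$ and $b=(z^++z^-)/2$, and take the form

$$a^\top Sa-b^\top Pb .$$

Up to an additive constant, its couplings are $(\pm S_{\alpha\beta}-P_{\alpha\beta})/2\le0$, and they satisfy the row condition. For $z^-=-z^+$ its value is $J(z^+)$. In general its value is at most $a^\top Sa$. This expression is multilinear, so the zero entries of $a$ can be replaced by signs without loss. The new system thus has the same maximum as $J$, and each of its solutions yields a solution of $J$ which is at least as good. □

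## 6.3 End of the Proof of Theorem 3

It remains to give the instance exactly the prescribed d.f. We place the weights at random, as in the Averaging Lemma of [FK97], and use majorization to decide which weights go where.

**Lemma 9 (Placement Lemma)** *Let $I_0$ have $n_0$ variables, and let $F$ be representable with denominator $\Delta$. Fix an integer $1/\beta\ge2k$ and a rational $\theta>0$, and assume that*

$$\theta\,s_{I_0}(x)\le s_F\big((\beta/k)^kx\big)\qquad(0\le x\le1).\tag{7}$$

*Put $\omega=0$ if $F(0)\ge k\beta$, and $\omega=k\beta$ otherwise. Let $n$ be any multiple of $\Delta n_0/\beta$ exceeding a fixed polynomial in $n_0$, $\Delta$ and $1/\zeta$. One can construct, in randomized time polynomial in $n$ and the size of the data, an instance $I$ on $n$ variables with d.f. exactly $F$. With probability at least $0.9$, every assignment of error $\epsilon$ for $I$ yields in polynomial time an assignment of error at most $(\epsilon+\omega+\zeta)/\theta$ for $I_0$.*

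PROOF See the Appendix.

Given a formula with $M$ clauses, take a power of two $t=M(\log M)^{O(1)}$ to which the Fact applies. Construct $I_0$ by Lemma 8 with $s=s_{F_t}$. Fix an integer $1/\beta\ge\max(2k,k/p)$ and put $\theta=(\beta/k)^k/A$. Then (7) holds by concavity, and $\omega=0$.

Put $c=c_1\theta/2$ and apply Lemma 9 with $\zeta=c/t\le cE_\gamma(F_t,t)$. We obtain an instance of size $t^{O(1)}$ with d.f. $F_t$. If the formula is satisfiable then, with probability at least $0.8$, every assignment of error at most $cE_\gamma(F_t,t)$ yields a good colouring. If it is not, no good colouring exists.

An algorithm as in the theorem, repeated a constant number of times, would thus decide 3SAT in time $2^{t^{1-\delta}}t^{O(1)}=2^{O(M^{1-\delta/2})}$, where we may assume $\delta<1$. This contradicts rSH. □

# 7 Proof of Theorem 4

Choose $t$ as above, and apply Lemma 8 with $s(x)=\min(1,tx)$. Then $E_\gamma(s,t)=1$ and $s_{I_0}(x)\le\min(1,Atx)$.

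Put $\epsilon=\zeta=c_1\eta/3$, where we may assume $\eta$ rational. Fix an integer $1/\beta\ge2k$ with $k\beta\le\epsilon$. Let $i$ be the first index with $\tau_i\ge At(k/\beta)^k$. By (5), $\tau_i$ and $\Delta_i$ are polynomial in $t$. By concavity,

$$s_{F_i}\big((\beta/k)^kx\big)\ge\eta\min\big(1,\tau_i(\beta/k)^kx\big)\ge\eta\,s_{I_0}(x).$$

So (7) holds with $\theta=\eta$. Note that $\theta$ does not depend on $\beta$ here, which is why no zero weights are needed.

Given $F_i$ as advice, Lemma 9 produces an instance of polynomial size with d.f. $F_i$. An assignment of error $\epsilon$ for it yields one of error at most $3\epsilon/\eta=c_1$ for $I_0$. For a satisfiable formula this gives a good colouring, with constant probability overall. Hence $\mathcal{NP}\subseteq\mathcal P/poly$. □

The same argument locates the density threshold for unweighted instances. It is $(\log n)^{-1\pm o(1)}$ for every hard language, whatever its arity.

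**Corollary** *Let $\Gamma$ have type 1 or 2. The 0,1 instances of density at least $\log\log n/\log n$ have a randomized PTAS. Under rSH, for every $\delta>0$, those of density at least $(\log n)^{-1-\delta}$ have none.*

PROOF For the first statement, use Theorem 2 with $t=\Theta(1/(d\epsilon^2))$. For fixed $\epsilon$ this gives $t\log t=O(\log n)$.

For the second, repeat the proof above with the 0,1 d.f. of density $1/\tau$, where $\tau=\lceil At(k/\beta)^k\rceil$ and $\eta=1$. In Lemma 9, take the least admissible $n$ with $(\log n)^{1+\delta}\ge\tau$. A PTAS would then decide 3SAT in time $2^{O(t^{1/(1+\delta)})}$, contrary to rSH. □

# 8 Summary and Conclusions

We have attached to each constraint language a type, which is read from the shortest negative cycle of a finite signed graph. Type 0 is solvable exactly. For types 1 and 2, the error attainable in time about $2^t$ is respectively the maximum norm and the Euclidean norm of the quantile shares of the weights. These rates are optimal under the hypotheses of Theorem 3. Both tend to zero uniformly on a family of d.f.'s exactly when the family is dense. This is why a single density criterion serves for all the hard languages.

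Three questions remain. The first is to find the optimal rate when almost no weight is zero, where the lightest weights must also enter the answer. The second is whether the factor $\log t$ can be removed from the exponent in Theorem 2. The third is whether ordering problems such as MAXIMUM ACYCLIC SUBGRAPH, which have no fixed finite domain, obey a similar trichotomy.

# Appendix

**Proof of the Sampling Lemma (Lemma 5).** Let $V$ be the set of variables. For a measure $\pi$ on $V\times C$ put

$$\Phi(\pi)=\sum_f\int w(f,\bar v)f(\bar a)\,d\pi^{\otimes k}(\bar v,\bar a).$$

The empirical measure of the pairs $(v_i,z_i)$ has $\Phi=val(\hat I,z)/m^k$. Split the sample into $t$ groups of size $t^2$. We replace the groups, one after the other, by copies of the whole of $V$.

At step $j$, remove group $j$ and call the remaining measure $\rho$. For a measure $\alpha$ of mass $1/t$ we have

$$\Phi(\rho+\alpha)=\Phi(\rho)+\int h\,d\alpha+O(B/t^2),$$

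where $h(v,a)$ is the derivative of $\Phi$ at $\rho$ with respect to the mass at $(v,a)$. Put $h^*(v)=\max_ah(v,a)$. Add mass $1/(tn)$ at each $v\in V$, with a label attaining this maximum. In this step $\Phi$ decreases by at most

$$\frac1t\Big[\frac1{t^2}\sum_{i\in\text{group }j}h^*(v_i)-\frac1n\sum_{v\in V}h^*(v)\Big]+O(B/t^2).\tag{8}$$

Condition on the later groups. They determine the marginal $\lambda$ of $\rho$ on $V$. Whatever $z$ is, we can write

$$h(v,a)=\sum_{f}\sum_{l=1}^k\int w(f,\bar u\oplus_lv)\,\phi_{f,l,a}(\bar u)\,d\lambda^{\otimes(k-1)}(\bar u),\qquad0\le\phi\le1,$$

where $\oplus_l$ inserts $v$ in position $l$. For fixed $a$, the Rademacher average over group $j$ of the class of all such functions is at most

$$\sum_{f,l}\int\mathbb E\Big|\frac1{t^2}\sum_{i\in\text{group }j}\varepsilon_i\,w(f,\bar u\oplus_lv_i)\Big|\,d\lambda^{\otimes(k-1)}(\bar u)\le\frac{k|\Gamma|B}t.$$

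By the identity $\max(a,b)=(a+b+|a-b|)/2$ and contraction [LT91], the class of the functions $h^*$ has Rademacher average $O(B/t)$. By symmetrization, the maximum over $z$ of the bracket in (8) has expectation at most $O(B/t)$. The expected maximum of the total decrease over the $t$ steps is therefore at most $O(B/t)$.

The final measure has uniform marginal on $V$. It defines an independent random assignment of expected value $n^k\Phi$. The method of conditional expectations gives $x(z)$. □

**Proof of the Placement Lemma (Lemma 9).** Scale $F$ to mean 1. It takes at most $\Delta$ values, each at most $\Delta$. Since $\Delta$ divides $n$, it divides $N$, so $F$ specifies a list of exactly $N$ weights with total $N$.

Choose a set $V_1$ of $\beta n$ variables, and split it into $n_0$ blocks of size $b$, one for each variable of $I_0$. Each of the $N_0$ slots of $I_0$ gives a *class* of $b^k$ slots. Together the classes form a fraction $\lambda$ of all slots, where $(\beta/k)^k\le\lambda\le\beta^k$.

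Let $\pi_1\ge\dots\ge\pi_{N_0}$ be the weights of $I_0$, scaled to sum 1. Split the heaviest $\lambda N$ weights of the list into $N_0$ consecutive groups of size $b^k$, with totals $y_1N\ge\dots\ge y_{N_0}N$. By (7),

$$\theta\sum_{i\le j}\pi_i\le s_F(\lambda j/N_0)=\sum_{i\le j}y_i\qquad(1\le j\le N_0).$$

That is, $\theta\pi$ is weakly majorized by $y$. Hence $\theta\pi=\Lambda y$ for a non-negative matrix $\Lambda$ whose row and column sums are at most 1 [MO79]. We find $\Lambda$ by linear programming.

For each value occurring in group $j$, give class $i$ a fraction $\Lambda_{ij}$ of its occurrences, rounded down. Class $i$ receives at most $b^k$ weights, with total $\theta\pi_iN-O(N_0\Delta^2)$. Place them on uniformly random distinct slots of the class.

At most $k\beta N$ slots meet $V_1$. Fill those which are still empty with the lightest weights of the list. These weights are still unused, since $\lambda+k\beta\le1$, and their total is at most $\omega N$. Put the remaining weights arbitrarily on the slots disjoint from $V_1$. The resulting instance $I$ has d.f. $F$.

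Fix an assignment $x$, and let $\mu$ be its label frequencies on the blocks. Let $\Phi(\mu)$ be the expected value of the scaled instance $I_0$ under independent rounding of $\mu$. The expected contribution of the randomly placed weights is $\theta N\Phi(\mu)-O(N_0^2\Delta^2)$.

Within one class, the total random weight on the slots showing a given tuple of labels is the sum of a sample drawn without replacement. Apply Hoeffding's inequality [Ho63] and a union bound over the $|D|^n$ assignments, the classes and the tuples. With probability at least $0.9$, the random contribution is within $O(N_0\Delta n^{(k+1)/2})$ of its expectation for all $x$. Since $k\ge2$ and $n$ is large, the two errors together are at most $\zeta N/2$.

Suppose now that $x$ has error $\epsilon$. Compare it with the assignment which agrees with $x$ outside $V_1$ and copies an optimal assignment of $I_0$ onto the blocks. This gives

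$$\theta\,(\max\Phi-\Phi(\mu))\le\epsilon+\omega+\zeta .$$

Rounding $\mu$ by conditional expectations yields the required assignment of $I_0$. □
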